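# The Communication Cost of Testing Dependency of Weighted Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parties each hold a weighted random graph on $n$ vertices. They must decide whether the graphs are independent or edge-dependent under a hidden vertex permutation. We ask how many bits they need to exchange. For Gaussian weights with correlation $\rho$, where $(4+\epsilon)\frac{\log n}{n}\le\rho^2\le n^{-\Omega(1)}$, the answer is $\Theta(\rho^{-4}\log^2 n)$ for any number of rounds, compared with $\Theta(\rho^{-2})$ when the permutation is known. For general weights $(A,B)$ with an essentially bounded log-likelihood ratio and polynomially weak dependence, the one-way cost is of order $\log^2 n\cdot\inf_{U-A-B}I(U;A)/I(U;B)^2$, provided that a near-optimal $U$ lies above the detection threshold. The lower bounds are unconditional. They combine a low-degree estimate with hypercontractive inequalities for complex likelihood kernels.

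## 1 Introduction

Suppose that two weighted graphs are stored at different sites. Their owners, Alice and Bob, want to know whether the graphs are unrelated or are noisy views of one network with differently labeled vertices. Both have unlimited computing power. How much do they have to tell each other?

Oren-Loberman, Paslev and Huleihel [1] studied the centralized version of this problem for general weight distributions, and their two tests sit at opposite extremes. The comparison test needs one number from Alice, her total edge weight, but it requires a non-vanishing correlation. The generalized likelihood ratio test (GLRT) works at much weaker correlations, but it uses her entire graph. As far as we know, the communication needed between these extremes has not been studied.

We determine it up to constant factors for a wide class of weights. For Gaussian weights, hiding the labels squares the cost, up to a factor $\log^2 n$, and interaction does not help. For general weights we give a single-letter formula for the one-way cost. The formula separates the two running examples of [1]. At the same polynomially small correlation $\rho$, Gaussian graphs need $\Theta(\rho^{-4}\log^2n)$ bits, whereas graphs subsampled from a dense Erdős–Rényi graph need $\Theta(\rho^{-3}\log^3n)$.

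Our main work is in the lower bounds. The acceptance probability of a test is a polynomial in the likelihood kernel. In the Gaussian case, the random permutation makes its nonconstant terms of degree below roughly $\rho^{-2}\log^2(1/\rho)$ negligible. For a $k$-bit protocol, the polynomial grows slowly at complex arguments, which makes its terms of degree above roughly $k\rho^2$ negligible. When the two ranges overlap, only the constant term remains. For general weights we run this argument at many scales at once.

**Related work.** Centralized detection thresholds for Gaussian and Erdős–Rényi graphs were established in [2, 3, 4], and low-degree bounds appear in [1, 5, 6]. The closest results under a resource constraint are those of Huang and Yang [7], who determine how large two randomly sampled induced subgraphs must be for detection. Their lower bounds concern that sampling scheme, while ours allow arbitrary messages.

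For aligned data, Ahlswede and Csiszár [8] showed that one-way testing against independence is governed by the trade-off between $I(U;A)$ and $I(U;B)$. Hadar, Liu, Polyanskiy and Shayevitz [9] obtained the interactive cost $\Theta(\rho^{-2})$ for Gaussian and symmetric binary pairs; see also the Gap-Hamming bound [10]. Revealing the permutation transfers their $\Omega(\rho^{-2})$ bound to our problem, and we know of no better earlier bound. Worst-case isomorphism testing between two parties is studied in [11].

Several ingredients of our proofs have precedents. Hypercontractivity at an imaginary parameter is due to Beckner [12], and was recently used for bilinear level inequalities on the cube in [13]. Real hypercontractivity and level inequalities are applied to the rectangles of a protocol in [14, 15]. Low-degree bounds are converted into statistical query bounds in [16]. We also use Barvinok's interpolating polynomial [17], the convex envelope description of the information bottleneck [18, 19], and the duality between entropy and sub-Gaussian inequalities [20].

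**Notation.** Logarithms are natural unless a base is shown. The set of permutations of $[n]$ is $\mathbb S_n$, and $\pi(e)$ is the image of an edge $e$ under $\pi$. We write $d_{\mathsf{KL}}$ and $\chi^2$ for the usual divergences, $I(\cdot\,;\cdot)$ for mutual information, and $U-A-B$ for a Markov chain. All $L^p$ spaces are complex and are taken over probability measures. Inequalities are asserted for sufficiently large $n$.

## 2 Problem Formulation

**Probabilistic model.** Let $\mathcal P$ be the law of a pair $(A,B)$ on a product $\mathcal X\times\mathcal Y$ of Polish spaces, with marginals $\mu$ and $\nu$. Put $\mathcal Q\triangleq\mu\times\nu$ and $\mathcal L\triangleq\mathrm d\mathcal P/\mathrm d\mathcal Q$. All of these may depend on $n$. Alice holds $\mathsf A=(\mathsf A_e)$ and Bob holds $\mathsf B=(\mathsf B_e)$, where $e\in\binom{[n]}2$. As in [1], the hypotheses are

$$
\begin{aligned}
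\mathcal H_0&:\ (\mathsf A_e,\mathsf B_e)\overset{\text{i.i.d.}}{\sim}\mathcal Q,\\
\mathcal H_1&:\ (\mathsf A_e,\mathsf B_{\pi(e)})\overset{\text{i.i.d.}}{\sim}\mathcal P\quad\text{given }\pi\sim\mathsf{Unif}(\mathbb S_n).
\end{aligned}
$$

Throughout, we assume that $\chi^2(\mathcal P\|\mathcal Q)=o(1)$, and we set

$$
\ell\triangleq\min\Big\{\log n,\ \log\frac1{\chi^2(\mathcal P\|\mathcal Q)}\Big\}.
$$

Thus $\ell\to\infty$, and $\ell=\Theta(\log n)$ when $\chi^2(\mathcal P\|\mathcal Q)\le n^{-\gamma}$ for a fixed $\gamma>0$.

**Learning problem.** In a *$k$-bit protocol*, the parties share unlimited randomness and exchange at most $k$ bits in any number of rounds. Bob then outputs a decision $\phi\in\{0,1\}$. The protocol is *one-way* if it consists of a single message from Alice. Its risk is

$$
\mathsf R_n(\phi)\triangleq\mathbb P_{\mathcal H_0}[\phi=1]+\mathbb P_{\mathcal H_1}[\phi=0].
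$$

Let $\mathsf C_n$ be the least $k$ for which risk at most $1/4$ is achievable. Define $\mathsf C_n^\to$ in the same way for one-way protocols, so that $\mathsf C_n\le\mathsf C_n^\to$.

## 3 Main Results

We state the lower bounds first, followed by a matching protocol and examples. The theorems are proved in Section 4. We work with bounded log-likelihood ratios, a class singled out in [1, Remark 1], and allow a negligible error so as to include Gaussian weights.

**Definition 1.** Fix $\Lambda\ge2$. A law $\mathcal P=\mathcal P_1\times\dots\times\mathcal P_m$, where $m$ may depend on $n$, has *regular layers* if there are laws $\tilde{\mathcal P}_j$, with the same marginals as $\mathcal P_j$, whose likelihood functions satisfy

$$
\Lambda^{-1}\le\tilde{\mathcal L}_j\le\Lambda,\qquad\sum_{j=1}^m\|\mathcal L_j-\tilde{\mathcal L}_j\|_2=o(n^{-2}).
$$

We call $\mathcal P$ *regular* if this holds with $m=1$.

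**Lower bounds.** With the convention $\inf\emptyset=\infty$, define

$$
\mathsf M_n(a)\triangleq\inf\Big\{\frac{I(U;A)}{I(U;B)^2}:\ U-A-B,\ \ I(U;B)\ge\frac{a\log n}{n}\Big\}.
$$

**Theorem 1 (One-way lower bound).** *There is $c=c(\Lambda)>0$ such that, if $\mathcal P$ is regular, every one-way protocol with $k\le c\,\ell^2\,\mathsf M_n(c)$ bits has risk at least $1-o(1)$.*

For interactive protocols, let $\mu_j,\nu_j$ be the marginals of the $j$th layer. Consider the conditional $\chi^2$-divergences

$$
h_j(x)\triangleq\int(\mathcal L_j(x,y)-1)^2\,\nu_j(\mathrm dy),\qquad h'_j(y)\triangleq\int(\mathcal L_j(x,y)-1)^2\,\mu_j(\mathrm dx),
$$

and set

$$
\Gamma\triangleq\sup_{t>0}\ t\sum_{j=1}^m\Big(\mathbb E\big[h_j\mathbf 1_{\{h_j>t\}}\big]+\mathbb E\big[h'_j\mathbf 1_{\{h'_j>t\}}\big]\Big)\ \le\ \sum_{j=1}^m\Big(\mathbb E[h_j^2]+\mathbb E[(h'_j)^2]\Big).
$$

**Theorem 2 (Interactive lower bound).** *There is $c=c(\Lambda)>0$ such that, if $\mathcal P$ has regular layers, every protocol with $k\le c\,\ell^2/\Gamma$ bits has risk at least $1-o(1)$.*

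**Remark 1.** Both theorems exclude even weak detection, and neither relies on the low-degree conjecture. Theorem 2 also applies to streaming. An algorithm that makes $r$ passes over $\mathsf A$ followed by $\mathsf B$, using $s$ bits of memory, yields a protocol with at most $2rs$ bits. It therefore needs $rs=\Omega(\ell^2/\Gamma)$.

**Upper bounds.** For $U-A-B$, let $\mathcal L_U(u,y)\triangleq\mathbb E[\mathcal L(A,y)\mid U=u]$ be the likelihood function of $(U,B)$, and let $\chi_U\triangleq\|\mathcal L_U-1\|_2$. Alice passes the weights among her first $v$ vertices through the channel from $A$ to $U$, and conveys the outputs $(U_e)$ to Bob. He runs a GLRT over all injections $\iota:[v]\to[n]$:

$$
\phi_{\mathsf{block}}\triangleq\mathbf 1\Big\{\max_\iota\sum_{e\in\binom{[v]}2}\log\mathcal L_U(U_e,\mathsf B_{\iota(e)})\ge(v+1)\log n\Big\}.\tag{1}
$$

**Theorem 3 (Block GLRT).** *Fix $\epsilon>0$. Suppose that $I(U;B)\ge(2+\epsilon)\frac{\log n}n$ and $\chi_U^2=O(I(U;B))$; for regular $\mathcal P$ the second condition follows from the first. Then, for any $\alpha=\alpha_n\in(0,1)$, there is a one-way protocol with risk at most $\alpha+o(1)$ and*

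$$
k=O\Big(\frac{\log^2n}{\alpha}\cdot\frac{I(U;A)}{I(U;B)^2}\Big).
$$

Theorems 1 and 3 together give the following.

**Corollary 1.** *Fix $\gamma,\epsilon>0$. If $\mathcal P$ is regular and $\chi^2(\mathcal P\|\mathcal Q)\le n^{-\gamma}$, then*

$$
\Omega\big(\mathsf M_n(c)\log^2n\big)\le\mathsf C_n^\to\le O\big(\mathsf M_n(2+\epsilon)\log^2n\big).
$$

*In particular,*

$$
\mathsf C_n^\to=\Theta\Big(\log^2n\cdot\inf_{U-A-B}\frac{I(U;A)}{I(U;B)^2}\Big)
$$

*whenever some $U$ with $I(U;B)\ge(2+\epsilon)\frac{\log n}n$ attains this infimum up to a constant factor.*

In the examples below, $\gamma,\epsilon>0$ are fixed and $\chi^2(\mathcal P\|\mathcal Q)\le n^{-\gamma}$. The calculations are in Appendix A.

**Example 1 (Gaussian case).** For standard Gaussian weights with correlation $\rho$ and $\rho^2\ge(4+\epsilon)\frac{\log n}n$, both $\mathsf C_n$ and $\mathsf C_n^\to$ are

$$
\Theta\big(\rho^{-4}\log^2n\big).
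$$

This range extends to the sharp detection threshold of [2], near which $\Theta(n^2)$ bits are needed. More generally, let the weights be jointly Gaussian vectors with canonical correlations $\rho_1\ge\dots\ge\rho_m$, and let $j_\star$ maximize $j\rho_j^4$. If $\sum_{j\le j_\star}\rho_j^2\ge(4+\epsilon)\frac{\log n}n$, then both costs are

$$
\Theta\Big(\frac{\log^2n}{\max_j\,j\rho_j^4}\Big).
$$

**Example 2 (Bernoulli case).** Let $A,B\sim\mathsf{Bern}(b)$, with $b\le1/2$, have correlation $0<\rho=O(b)$. If $d_{\mathsf{KL}}(\mathcal P\|\mathcal Q)\ge(2+\epsilon)\frac{\log n}n$, then

$$
\mathsf C_n^\to=\Theta\Big(\frac{b\log(1/b)\log^2n}{\rho^4}\Big),\qquad\mathsf C_n=\Omega\Big(\frac{b\log^2n}{\rho^4}\Big).
$$

In the subsampling model of [1, Example 2] with a fixed parent density, $b=\Theta(\rho)$. Hence $\mathsf C_n^\to=\Theta(\rho^{-3}\log^3n)$, and interaction saves at most a factor $O(\log n)$.

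**Example 3 (Finite alphabets).** Let $\mu,\nu$ be fixed laws on finite sets. If $d_{\mathsf{KL}}(\mathcal P\|\mathcal Q)\ge(2+\epsilon)\frac{\log n}n$, then both costs are $\Theta\big(\log^2n/d_{\mathsf{KL}}(\mathcal P\|\mathcal Q)^2\big)$.

## 4 Proofs

### 4.1 Proof of Theorem 1

Sections 4.1.1–4.1.3 allow layers and interaction, since they are also used for Theorem 2.

#### 4.1.1 Preliminaries on kernels and protocols

A *kernel* is a tuple $H=(H_j)_{j\le m}$ of bounded complex functions $H_j(x,y)$, with norm $\|H\|^2\triangleq\sum_j\|H_j\|_2^2$. Each $H_j$ acts as an operator by $(H_jg)(x)=\int H_j(x,y)g(y)\,\nu_j(\mathrm dy)$. The kernel is *centered* if all its row and column means vanish. The orthogonal projection onto centered functions is

$$
\Pi H_j\triangleq H_j-\mathbb E_xH_j-\mathbb E_yH_j+\mathbb E_{x,y}H_j.
$$

Replacing each $\mathcal P_j$ by $\tilde{\mathcal P}_j$ leaves $\mathbb P_{\mathcal H_0}$ unchanged and moves $\mathbb P_{\mathcal H_1}$ by $o(1)$ in total variation. It therefore suffices to prove the lower bounds for the modified law. Put $K_j\triangleq\tilde{\mathcal L}_j-1$. Since $\sum_j\|\mathcal L_j-1\|_2^2\le\chi^2(\mathcal P\|\mathcal Q)$, the centered kernel $K$ satisfies

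$$
\Lambda^{-1}\le1+K_j\le\Lambda,\qquad\|K\|^2\le2e^{-\ell}.\tag{2}
$$

When $m=1$, define $\tilde{\mathcal L}_U$ and $\tilde\chi_U$ using $\tilde{\mathcal L}$ in place of $\mathcal L$.

**Lemma 1.** *Let $\mathcal P$ be regular. If $I(U;B)\ge1/n$ or $\tilde\chi_U^2\ge1/n$, then $\max\{\chi_U^2,\tilde\chi_U^2\}\le5\Lambda\,I(U;B)$.*

*Proof.* By Jensen's inequality, $\|\mathcal L_U-\tilde{\mathcal L}_U\|_2=o(n^{-2})$ uniformly in $U$. Hence $|\chi_U-\tilde\chi_U|=o(n^{-2})$ and $\|\mathcal L_U^{1/2}-\tilde{\mathcal L}_U^{1/2}\|_2=o(n^{-1})$. We have $\tilde{\mathcal L}_U\le\Lambda$, and the squared Hellinger distance is at most the KL divergence. Thus

$$
\tilde\chi_U\le2\sqrt\Lambda\,\|\tilde{\mathcal L}_U^{1/2}-1\|_2\le2\sqrt{\Lambda I(U;B)}+o(n^{-1}),
$$

and the claim follows. ∎

By fixing the shared randomness, we may assume that the protocol is deterministic. We may also assume $k\ge1$. The set $\{\phi=1\}$ is then a disjoint union of at most $2^k$ rectangles $\mathcal A_i\times\mathcal B_i$. For a one-way protocol, the sets $\mathcal A_i$ are themselves disjoint. For a centered kernel $H$, define

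$$
\mathsf L(H)\triangleq\mathbb E_\pi\prod_{e,j}\Big(1+H_j(\mathsf A_e^j,\mathsf B_{\pi(e)}^j)\Big),\qquad F(H)\triangleq\mathbb E_{\mathcal H_0}[\phi\,\mathsf L(H)].
$$

The risk under the modified law is $1-(F(K)-F(0))$, so our goal is to show that $F(K)-F(0)=o(1)$.

**Lemma 2.** *Let $q\ge2$ and $\lambda\in(0,1]$. Suppose that $1+H_j=(1-\lambda)R_j+\lambda M_j$ for every $j$, where $R_j$ is a probability density with respect to $\mu_j\times\nu_j$ and $M_j$ is a contraction from $L^p(\nu_j)$ to $L^q(\mu_j)$. Suppose also that either $1/p+1/q=1$, or $p=2$ and the protocol is one-way. Then $|F(H)|\le2^{k/q}$.*

*Proof.* Fix $\pi$ and relabel Bob's coordinates accordingly. Expanding the product gives a convex combination of terms in which each coordinate $(e,j)$ carries either $R_j$ or $M_j$. Coordinates of the first kind are integrated against a probability measure, so we may fix their values. The sections of the rectangles are again rectangles with the same disjointness properties.

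Since $p\le q$, a tensor product of $L^p\to L^q$ contractions is a contraction, by Minkowski's integral inequality [12]. By Hölder's inequality, a rectangle whose sides have measures $a_i,b_i$ contributes at most $a_i^{1-1/q}b_i^{1/p}\le w_i^{1-1/q}$. Here $w_i=a_ib_i$ in the first case and $w_i=a_i$ in the second. In both cases $\sum_iw_i\le1$, so concavity gives $\sum_iw_i^{1-1/q}\le2^{k/q}$. ∎

If $H$ is centered and $\|H\|\le1$, each $1+H_j$ is a contraction on $L^2$. Therefore

$$
\|H\|\le1\quad\Longrightarrow\quad|F(H)|\le2^{k/2}.\tag{3}
$$

#### 4.1.2 A bound on the low-degree terms

Write $\mathsf L(H)=1+\sum_{d\ge1}\mathsf L_d(H)$, where $\mathsf L_d$ is homogeneous of degree $d$ in $H$. As in [1, 5, 6], bounding $\mathsf L_d$ reduces to counting unlabeled graphs. We need the exact growth rate of this count, which for simple graphs goes back to Lupanov [21].

**Lemma 3.** *There is an absolute constant $C_0$ such that, for every centered kernel $H$ and every $d\ge1$,*

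$$
\|\mathsf L_d(H)\|_{L^2(\mathbb P_{\mathcal H_0})}^2\le\Big(C_0\|H\|^2\min\Big\{\frac d{\log^2(d+1)},\frac n{\log n}\Big\}\Big)^d.
$$

*Proof.* For a set $\mathcal E$ of $d$ coordinates, let $X_{\pi,\mathcal E}\triangleq\prod_{(e,j)\in\mathcal E}H_j(\mathsf A_e^j,\mathsf B_{\pi(e)}^j)$. By centering, $\mathbb E_{\mathcal H_0}[X_{\pi,\mathcal E}\overline{X_{\pi',\mathcal E'}}]$ vanishes unless $\mathcal E=\mathcal E'$ and $\pi(\mathcal E)=\pi'(\mathcal E)$. In that case, Cauchy–Schwarz bounds its modulus by $w(\mathcal E)\triangleq\prod_{(e,j)\in\mathcal E}\|H_j\|_2^2$.

For independent $\pi,\pi'$, the probability that $\pi(\mathcal E)=\pi'(\mathcal E)$ is the reciprocal of the size of the orbit of $\mathcal E$. So the squared norm is at most the sum of $w$ over orbits. An orbit is an unlabeled loopless multigraph with edges colored by $[m]$. Summing over colorings gives the bound $\|H\|^{2d}\sum_vg_{d,v}$, where $2\le v\le\min\{2d,n\}$ and $g_{d,v}$ counts unlabeled multigraphs with $d$ edges and $v$ vertices, none isolated.

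Such a multigraph has a spanning forest with at least $v/2$ edges, and there are at most $4^v\le16^d$ unlabeled forests. The other edges form a multiset of at most $d-v/2$ pairs. Hence, for $0<x\le1/2$,

$$
g_{d,v}\le16^dx^{v/2-d}(1-x)^{-\binom v2}\le(16/x)^d\,x^{v/2}e^{xv^2}.
$$

First take $x=\frac{\log v}{4v}$. Then $x^{v/2}e^{xv^2}=\big(\frac{\log v}{4\sqrt v}\big)^{v/2}\le1$, so $g_{d,v}\le(64n/\log n)^d$.

Next, for large $d$, put $u=\max\{1,v\log d/d\}$ and take $x=\log^2d/(du^2)\le d^{-1/2}$. Then $xv^2\le d$ and $x^{v/2}\le e^{-(u-1)d/4}$, so

$$
g_{d,v}\le\Big(16e\cdot u^2e^{-(u-1)/4}\cdot\frac d{\log^2d}\Big)^d.
$$

The function $u^2e^{-(u-1)/4}$ is bounded. The sum over $v$ and the bounded values of $d$ affect only $C_0$. ∎

#### 4.1.3 Interpolation technique

Let $\Omega_\delta$ be the set of complex numbers within distance $\delta$ of $[0,1]$. The next lemma asks for a splitting of $K$ at every scale $t$. One part, $K^t$, has small norm. Perturbing the remaining part must not make $F$ large.

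**Lemma 4.** *For every $\delta\in(0,1/2)$ there is $\eta>0$ with the following property. Suppose that real centered kernels $(K^t)_{t>0}$ satisfy:*

*(a) $\|K^t\|\le\|K\|$ and $\|K^t\|^2\le\eta\max\big\{\frac{\ell^2}{kt},\frac{\log n}n\big\}$.*

*(b) For any $t_0>0$, put $t_s=4^st_0$, $W_0=K-K^{t_0}$, and $W_s=K^{t_{s-1}}-K^{t_s}$ for $s\ge1$. Whenever $t_r\le\delta$ and $\zeta_0,\dots,\zeta_r\in\Omega_\delta$,*

$$
\Big|F\Big(K+\sum_{s=0}^r(\zeta_s-1)W_s\Big)\Big|\le2^{kt_r/\delta}.
$$

*Then $F(K)-F(0)=o(1)$.*

*Proof.* Following [17], choose $\beta>1$ and a polynomial $\varphi$ of degree $N$, depending only on $\delta$, such that

$$
\varphi(0)=0,\qquad\varphi(1)=1,\qquad\varphi(\{|z|\le\beta\})\subset\Omega_\delta.
$$

These exist because $-\frac\delta4\log\big(1-(1-e^{-4/\delta})z\big)$ maps the closed unit disc into the interior of $\Omega_\delta$. A long Taylor polynomial of this function, normalized at $1$, does the same on a slightly larger disc. By the Schwarz lemma, $|\varphi(z)|\le2|z|$ for $|z|\le1$.

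Set

$$
\theta\triangleq\tfrac\delta2\log_2\beta,\qquad D_s\triangleq4^s\lceil e^{\ell/2}\rceil,\qquad t_s\triangleq\theta D_s/k,\qquad\kappa\triangleq16\eta/\theta.
$$

Let $J\ge0$ be the least index with $\ell^2/(\theta D_J)\le\log n/n$. Then $K=K^{t_J}+\sum_{s=0}^JW_s$, and

$$
\|K^{t_J}\|^2\le\frac{\eta\log n}n,\qquad\|W_s\|^2\le\frac{\kappa\ell^2}{D_s}\quad(0\le s\le J).\tag{4}
$$

For $s\ge1$, this holds because (a) bounds both $\|K^{t_{s-1}}\|^2$ and $\|K^{t_s}\|^2$ by $\eta\ell^2/(\theta D_{s-1})$. For $s=0$, it follows from $\|W_0\|^2\le4\|K\|^2\le8e^{-\ell}$.

For $z\in\mathbb C^{J+1}$, define

$$
H(z)\triangleq K^{t_J}+\sum_{s=0}^J\varphi(z_s)W_s,\qquad f(z)\triangleq F(H(z)).
$$

Then $f$ is a polynomial with $f(1,\dots,1)=F(K)$. For a scalar or vector-valued polynomial in $z$, let $\mathcal T$ return the sum of the coefficients of the monomials $z^a$ with $a_s\le D_s$ for all $s$. We show that $\mathcal Tf$ is close to both $F(K)$ and $F(0)$.

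*Step 1: $\mathcal Tf=F(K)+o(1)$.* For a nonempty $S\subset\{0,\dots,J\}$, let $f_S$ be the sum of the coefficients of $f$ with $a_s>D_s$ for all $s\in S$. Put $r=\max S$. Take $|z_s|=\beta$ for $s\in S$ and $z_s=1$ otherwise. We claim that

$$
|f(z)|\le2^{kt_r/\delta}=\beta^{D_r/2}.
$$

If $t_r\le\delta$, this is (b). Otherwise it follows from (3), since $\|H(z)\|\le\|K\|+2\sum_s\|W_s\|=o(1)$ by (2) and (4). Cauchy's estimate in the variables indexed by $S$ now gives

$$
|f_S|\le\beta^{D_r/2}\prod_{s\in S}\frac{\beta^{-D_s}}{\beta-1}\le\prod_{s\in S}\frac{\beta^{-D_s/2}}{\beta-1}.
$$

By inclusion–exclusion, and because $D_0\to\infty$,

$$
|F(K)-\mathcal Tf|\le\sum_{S\ne\emptyset}|f_S|\le\prod_{s\ge0}\Big(1+\frac{\beta^{-D_s/2}}{\beta-1}\Big)-1=o(1).
$$

*Step 2: $\mathcal Tf=F(0)+o(1)$.* Let $Y_d$ be the result of applying $\mathcal T$ to $\mathsf L_d(H(z))$. By Cauchy–Schwarz, $|\mathcal Tf-F(0)|\le\sum_{d\ge1}\|Y_d\|_2$. Note that $\mathsf L_d(H(z))$ has degree at most $Nd$ in each variable.

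If $Nd\le D_0$, then $Y_d=\mathsf L_d(K)$. Lemma 3 and (2) give $\|Y_d\|_2^2\le(12C_0e^{-\ell/2})^d$, so these degrees contribute $o(1)$ in total.

Suppose that $Nd>D_0$, so that $\log(d+1)\ge\ell/3$. The truncation involves only the variables in $S_d\triangleq\{s\le J:D_s<Nd\}$. Set the other variables to $1$, and take $|z_s|=D_s/(Nd)$ for $s\in S_d$. By (4),

$$
\|H(z)\|\le\sqrt{\frac{\eta\log n}n}+2\ell\sqrt\kappa\sum_s\min\Big\{\frac1{\sqrt{D_s}},\frac{\sqrt{D_s}}{Nd}\Big\}\le\sqrt{\frac{\eta\log n}n}+8\ell\sqrt{\frac\kappa d}.
$$

Lemma 3 then gives $\|\mathsf L_d(H(z))\|_2^2\le(C_1\eta)^d$, where $C_1$ depends only on $\delta$. By Cauchy's estimate,

$$
\|Y_d\|_2\le(C_1\eta)^{d/2}\prod_{s\in S_d}(D_s+1)\Big(\frac{Nd}{D_s}\Big)^{D_s}.
$$

Since $1+\log y\le2\sqrt y$, the logarithm of the product is at most $2\sum_{s\in S_d}\sqrt{NdD_s}\le4Nd$. Choose $\eta$ so that $\sqrt{C_1\eta}\,e^{4N}\le1/2$. These degrees then contribute at most $\sum_{d>D_0/N}2^{-d}=o(1)$. ∎

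#### 4.1.4 Splitting the kernel by an information bottleneck

Call a real variable $Y$ *$\sigma$-sub-Gaussian* if $\mathbb Ee^{xY}\le e^{x^2\sigma^2/2}$ for all real $x$. By Hölder's inequality, these parameters add under sums, even of dependent variables.

**Lemma 5.** *If $Y$ is $\sigma$-sub-Gaussian, $a\in\mathbb R$ and $q\ge2$, then $\|a+Y\|_q^2\le a^2+9q\sigma^2$.*

*Proof.* The inequality $|y|^q\le(q/(ex))^q(e^{xy}+e^{-xy})$ at $x=\sqrt q/\sigma$ gives $\|Y\|_q\le\sigma\sqrt q$. This settles the case $a^2\le4q\sigma^2$. Otherwise, rescale so that $a=1$ and $q\sigma^2<1/4$. For an independent standard normal $G$, we have $\mathbb Ee^{qY^2}=\mathbb Ee^{\sqrt{2q}\,GY}\le(1-2q\sigma^2)^{-1/2}\le e^{2q\sigma^2}$. Using $(1+Y)^2\le e^{2Y+Y^2}$,

$$
\|1+Y\|_q^2\le\big(\mathbb Ee^{2qY}\,\mathbb Ee^{qY^2}\big)^{1/q}\le e^{3q\sigma^2}\le1+6q\sigma^2.\qquad∎
$$

We now prove Theorem 1. Take $\delta=1/(2304\Lambda^2)$, let $\eta$ be given by Lemma 4, and put $c=\eta/(25\Lambda^2)$. Lemma 1 and the assumption $k\le c\ell^2\mathsf M_n(c)$ show that, for every $U$,

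$$
\tilde\chi_U^2\ge\frac{\eta\log n}n\quad\Longrightarrow\quad\tilde\chi_U^4\le\frac{\eta\ell^2}k\,I(U;A).\tag{5}
$$

We may assume that $\mathcal X$ is finite and that $\mu$ has full support. Indeed, for a fine enough finite partition of $\mathcal X$, Alice's message agrees with a function of the cells of her weights, except with arbitrarily small probability under either hypothesis. Replacing $A$ by its cell averages $K$, which preserves (2). It also preserves (5), because a channel from the cell of $A$ is a channel from $A$.

For a law $\mu'$ on $\mathcal X$, let $K[\mu']\triangleq\sum_x\mu'(x)K(x,\cdot)\in L^2(\nu)$. Write $\mu_u$ for the law of $A$ given $U=u$. Fix $t>0$, and choose $U$ to maximize

$$
\tilde\chi_U^2-tI(U;A)=\mathbb E\Big[\|K[\mu_U]\|_2^2-t\,d_{\mathsf{KL}}(\mu_U\|\mu)\Big].
$$

Choosing $U$ amounts to writing $\mu$ as a mixture of laws $\mu_u$. The integrand is continuous on the simplex, so a finitely valued maximizer exists by Carathéodory's theorem. Define the centered kernel

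$$
K^t(x,\cdot)\triangleq\mathbb E\big[K[\mu_U]\mid A=x\big].
$$

*Condition (a).* Jensen's inequality gives $\|K^t\|^2\le\tilde\chi_U^2\le\|K\|^2$. Comparison with a constant $U$ gives $tI(U;A)\le\tilde\chi_U^2$. Together with (5), this proves (a).

*Condition (b).* Fix a value $u$ and a law $\mu'\ll\mu_u$. For small $\varepsilon>0$ we can write $\mu_u=\varepsilon\mu'+(1-\varepsilon)\mu''$, where $d_{\mathsf{KL}}(\mu''\|\mu_u)=O(\varepsilon^2)$. Splitting $u$ into two values in this way cannot increase the objective. Hence

$$
\varepsilon\|K[\mu']-K[\mu_u]\|_2^2\le t\varepsilon\,d_{\mathsf{KL}}(\mu'\|\mu_u)+O(\varepsilon^2).
$$

Divide by $\varepsilon$ and let $\varepsilon\to0$. For real $g\in L^2(\nu)$, the Gibbs variational formula then gives

$$
\log\mathbb E_{A\sim\mu_u}e^{\langle K(A,\cdot)-K[\mu_u],\,g\rangle}=\sup_{\mu'\ll\mu_u}\Big\{\langle K[\mu']-K[\mu_u],g\rangle-d_{\mathsf{KL}}(\mu'\|\mu_u)\Big\}\le\frac{t\|g\|_2^2}4.
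$$

Exponentiate, average over $u$, and apply Jensen's inequality conditionally on $A$. This shows that $(K-K^t)g$ is $\sqrt t\,\|g\|_2$-sub-Gaussian under $\mu$. Consequently $W_sg$ is $2\sqrt{t_s}\,\|g\|_2$-sub-Gaussian.

Let $W=\sum_{s\le r}(\zeta_s-1)W_s$ be as in (b). Since $|\zeta_s-1|\le2$, the real and imaginary parts of $Wg$ are $8\sqrt{t_r}\,\|g\|_2$-sub-Gaussian for every complex $g$. Put $M=1+\Lambda W$ and $q=2\delta/t_r\ge2$. We have $Mg=\mathbb Eg+\Lambda W(g-\mathbb Eg)$, so Lemma 5 gives

$$
\|Mg\|_q^2\le\|\mathrm{Re}\,Mg\|_q^2+\|\mathrm{Im}\,Mg\|_q^2\le|\mathbb Eg|^2+1152\Lambda^2qt_r\|g-\mathbb Eg\|_2^2=\|g\|_2^2.
$$

With $\lambda=1/\Lambda$, we have $1+K+W=(1-\lambda)R+\lambda M$, where $R=(1+K-\lambda)/(1-\lambda)$ is a probability density by (2). The one-way case of Lemma 2 proves (b), and Lemma 4 completes the proof. ∎

### 4.2 Proof of Theorem 2

For interactive protocols, Lemma 2 requires a contraction between conjugate exponents. We place the real part of the perturbation in $R_j$ and the imaginary part in $M_j$. The required inequality is an analogue of Beckner's for arbitrary probability spaces. Its quadratic correction allows the exponent to depend on row and column mean squares, rather than on the largest entry.

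**Lemma 6.** *Let $Z(x,y)$ be real with $|Z|\le1/104$, and suppose that every row and column of $Z$ has mean square at most $\sigma^2$. Let $q\ge2$, $1440\sigma^2q\le1$, and $1/p+1/q=1$. Then*

$$
M\triangleq1+\Pi\big(\mathrm iZ-104Z^2\big)
$$

*is a contraction from $L^p$ to $L^q$. Here $Z^2$ is the pointwise square.*

*Proof.* Put $G=\mathrm iZ-104Z^2$, so that $|G|\le2|Z|$. Write $\langle f,Gg\rangle=\mathbb E_{x,y}[f(x)G(x,y)g(y)]$. By duality, it suffices to show that $|\langle f,Mg\rangle|\le\|f\|_p\|g\|_p$. Multiply $f$ and $g$ by scalars so that $\|f\|_1=\|g\|_1=1$ and the means $a=\mathbb Ef$, $b=\mathbb Eg$ lie in $[0,1]$. Then

$$
\langle f,Mg\rangle=ab+\langle f-a,G(g-b)\rangle.
$$

If $ab\le1/2$, the modulus is at most $1/2+4\|G\|_\infty\le1$, which suffices. So assume that $ab>1/2$.

Let $u=|f|-1$, $w=|g|-1$ and $\psi(x)=x^2/(2+x)$. Define

$$
\Delta\triangleq\mathbb E\psi(u)+\mathbb E\psi(w),\qquad T\triangleq\langle|u|,Z^2|w|\rangle.
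$$

Both $\|u\|_1$ and $\|w\|_1$ are at most $\min\{2,\sqrt{2\Delta}\}$, the second bound by Cauchy–Schwarz. Write $f-a=u+\xi$ and $g-b=w+\xi'$. Since $\xi=(f-|f|)+(1-a)$, we have, with $0/0=0$,

$$
\mathbb E\frac{|\xi|^2}{1+|f|}\le\mathbb E\frac{\big|f-|f|\big|^2}{|f|}+(1-a)^2=2(1-a)+(1-a)^2\le3(1-a).\tag{6}
$$

In particular $\|\xi\|_1^2\le6(1-a)$. The same bounds hold for $\xi'$, with $g$ and $b$.

*The main term.* For $x,y\ge-1$ we have $|xy|-xy\le6(\psi(x)+\psi(y))$. To check this when $x<0<y$, use $2|x|y\le x^2+y^2$ if $y\le1$, and $2|x|y\le2y$ if $y>1$. It follows that

$$
\langle u,Z^2w\rangle\ge T-6\sigma^2\Delta.
$$

Also $\langle u,Zw\rangle^2\le T\|u\|_1\|w\|_1\le4T$. The real part of $ab+\langle u,Gw\rangle$ is at least $1/2-4/104\ge1/4$, and $|x+\mathrm iy|\le x+2y^2$ for $x\ge1/4$. Therefore

$$
|ab+\langle u,Gw\rangle|\le ab-96T+624\sigma^2\Delta.\tag{7}
$$

*The cross terms.* Minkowski's inequality gives $\|Gw\|_2^2\le4\sigma^2\|w\|_1^2\le8\sigma^2\Delta$. Cauchy–Schwarz gives $\mathbb E[|u|\,|Gw|^2]\le4T\|w\|_1\le8T$. Since $1+|f|\le2+|u|$, (6) yields

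$$
|\langle\xi,Gw\rangle|\le\sqrt{48(1-a)(\sigma^2\Delta+T)}\le\frac{1-a}4+48(\sigma^2\Delta+T).
$$

The symmetric bound holds for $|\langle u,G\xi'\rangle|$. Finally,

$$
|\langle\xi,G\xi'\rangle|\le\frac{12}{104}\sqrt{(1-a)(1-b)}\le\frac{2-a-b}4.
$$

When these three bounds are added to (7), the terms in $T$ cancel. Since $ab\le(a+b)/2$,

$$
|\langle f,Mg\rangle|\le1+720\sigma^2\Delta.
$$

For $x\ge0$ we have $\psi(x-1)\le2(\sqrt x-1)^2\le2(x\log x-x+1)$. Jensen's inequality gives $\mathbb E[|f|\log|f|]\le q\log\|f\|_p$. Hence $\Delta\le2q\log(\|f\|_p\|g\|_p)$, and $1+720\sigma^2\Delta\le\|f\|_p\|g\|_p$. ∎

We now prove Theorem 2. Let $\delta=\delta(\Lambda)$ be a sufficiently small constant, let $\eta$ be given by Lemma 4, and put $c=\eta/32$. Let $\tilde h_j(x)$ and $\tilde h'_j(y)$ be the row and column mean squares of $K_j$. Define

$$
E_{j,t}\triangleq\big\{(x,y):\max\{\tilde h_j(x),\tilde h'_j(y)\}>t\big\},\qquad K_j^t\triangleq\Pi\big(K_j\mathbf 1_{E_{j,t}}\big).
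$$

*Condition (a).* Clearly $\|K^t\|\le\|K\|$. If $r_j(x)$ is the row mean square of $\mathcal L_j-\tilde{\mathcal L}_j$, then $\tilde h_j\le4\max\{h_j,r_j\}$. Hence

$$
\tilde h_j\mathbf 1_{\{\tilde h_j>t\}}\le4h_j\mathbf 1_{\{h_j>t/4\}}+4r_j,
$$

and likewise for columns. Summing over layers gives $\|K^t\|^2\le16\Gamma/t+o(n^{-2})$, uniformly in $t$. Since $\Gamma\le c\ell^2/k$, condition (a) holds.

*Condition (b).* Fix a layer and drop the index $j$. Let $\zeta(x,y)$ equal $\zeta_0$ outside $E_{t_0}$, equal $\zeta_s$ on $E_{t_{s-1}}\setminus E_{t_s}$ for $1\le s\le r$, and equal $1$ on $E_{t_r}$. The perturbation in (b) is then $\Pi Y$, where $Y\triangleq(\zeta-1)K$. Because $Y$ vanishes on $E_{t_r}$, its rows and columns have $L^2$ norm at most $2\sqrt{t_r}$. Thus $\|\Pi Y-Y\|_\infty\le6\sqrt\delta$, and by (2),

$$
1+K+\mathrm{Re}\,\Pi Y\ge1+K\,\mathrm{Re}\,\zeta-6\sqrt\delta\ge\Lambda^{-1}-\delta\Lambda-6\sqrt\delta.
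$$

Set $\lambda=1/(2\Lambda)$ and $Z=\lambda^{-1}\mathrm{Im}\,Y$. Then $|Z|\le2\delta\Lambda^2$, and the rows and columns of $Z$ have mean square at most $\sigma^2\triangleq4\Lambda^2\delta^2t_r$. For small $\delta$, Lemma 6 applies with $q=1/t_r$. For the resulting $M$,

$$
1+K+\Pi Y-\lambda M=1+K+\mathrm{Re}\,\Pi Y-\lambda+104\lambda\,\Pi(Z^2).
$$

This function is real and has mean $1-\lambda$. Since $\Pi(Z^2)\ge-2\sigma^2$, it is at least $\lambda-\delta\Lambda-6\sqrt\delta-208\sigma^2$, which is positive for small $\delta$. It therefore equals $(1-\lambda)R$ for a probability density $R$.

Lemma 2 now gives the bound $2^{kt_r}$, which proves (b). Lemma 4 completes the proof. ∎

### 4.3 Proof of Theorem 3

The assertion about regular laws is Lemma 1. Put $I=I(U;B)=o(1)$ and $v=\lceil(2+\epsilon)\log n/I\rceil$. Then $v\le n$ and $v\to\infty$.

We use the channel simulation theorem of Li and El Gamal [22, Section III]. It states that if $(X,Y)$ has mutual information $J<\infty$ bits, then a party who sees $X$ can use shared randomness and a prefix-free message of expected length at most $J+\log_2(J+1)+5$ to let the other party generate $Y$ with exactly the prescribed conditional law.

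Apply this to the weights $(\mathsf A_e)$ and the independent channel outputs $(U_e)$, for $e\in\binom{[v]}2$. The expected length is $O(v^2I(U;A))$, since $v^2I(U;A)\ge v^2I\to\infty$. If the message exceeds $1/\alpha$ times its expected length, Alice aborts and Bob outputs $0$. This increases the risk by at most $\alpha$ and gives the stated bound on $k$. It remains to show that the test (1) has vanishing risk.

Under $\mathcal H_0$, the exponential of each sum in (1) has mean $1$. There are at most $n^v$ injections, so the Type-I error is at most $n^v\cdot n^{-(v+1)}=1/n$.

Under $\mathcal H_1$, take $\iota$ to be the restriction of $\pi$. The corresponding sum has independent terms and mean

$$
\binom v2I\ge\Big(1+\frac\epsilon2\Big)(v-1)\log n.
$$

As in [1], the inequality $\log^2x\le(x-1)^2/x$ bounds its variance by $\binom v2\chi_U^2=O\big(\binom v2I\big)$. The mean diverges and exceeds the threshold by a constant factor. By Chebyshev's inequality, the Type-II error is $o(1)$. ∎

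## 5 Conclusion and Outlook

We determined the communication needed to test the dependency of two unlabeled graphs, for a broad class of weakly dependent weights. Under the conditions of Corollary 1, sending a compressed induced subgraph is an optimal one-way strategy up to constants. In the Gaussian and fixed-marginal finite-alphabet examples, it is optimal among all protocols. Three questions remain open.

1. When the dependence vanishes more slowly than every power of $n$, our bounds differ by a factor $(\log n/\ell)^2$. What is the cost in that range?
2. Can interaction remove the factor $\log(1/b)$ in Example 2? What happens for sparse graphs with $\rho\gg b$, whose likelihood ratio is unbounded?
3. What is the cost when both parties must send simultaneous summaries to a referee who sees neither graph?

## A Distributions in the Examples

### A.1 Gaussian distribution

After local linear transformations, the weights consist of independent standard Gaussian pairs with correlations $\rho_j$. Moreover, $\sum_j\rho_j^2\le\chi^2(\mathcal P\|\mathcal Q)\le n^{-\gamma}$.

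*Regularity.* Mehler's formula reads $\mathcal L_j-1=\sum_{i\ge1}\rho_j^i\,\mathsf h_i(x)\mathsf h_i(y)$, where the $\mathsf h_i$ are the orthonormal Hermite polynomials. Gaussian hypercontractivity gives $\|\mathsf h_i\|_q\le(q-1)^{i/2}$. Hence $\|\mathcal L_j-1\|_q\le2q\rho_j$ for each fixed $q\ge2$. Define

$$
\tilde{\mathcal L}_j\triangleq1+\Pi\big((\mathcal L_j-1)\mathbf 1_{\{|\mathcal L_j-1|\le1/8\}}\big)\in[1/2,3/2].
$$

Then $\|\mathcal L_j-\tilde{\mathcal L}_j\|_2^2\le8^{q-2}\|\mathcal L_j-1\|_q^q=O(\rho_j^q)$. For fixed $q>\max\{4,8/\gamma\}$, we get $\sum_j\|\mathcal L_j-\tilde{\mathcal L}_j\|_2=O(n^{-\gamma q/4})=o(n^{-2})$. So the layers are regular with $\Lambda=2$.

*Lower bound.* We have $h_j=h'_j$ and $\|h_j\|_3\le\|\mathcal L_j-1\|_6^2=O(\rho_j^2)$. Therefore

$$
t\,\mathbb E\big[h_j\mathbf 1_{\{h_j>t\}}\big]=O\big(\min\{t\rho_j^2,\ \rho_j^6/t\}\big).
$$

Let $R=\max_jj\rho_j^4$, so that $\rho_j^2\le\sqrt{R/j}$. Splitting the sum at $j=R/t^2$ gives

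$$
\sum_j\min\{t\rho_j^2,\rho_j^6/t\}\le t\sqrt R\sum_{j\le R/t^2}j^{-1/2}+\frac{R^{3/2}}t\sum_{j>R/t^2}j^{-3/2}\le5R.
$$

Thus $\Gamma=O(R)$, and Theorem 2 applies.

*Upper bound.* Let $U$ consist of the first $j_\star$ coordinates of $A$, each with added independent Gaussian noise of variance $\epsilon/8$. Then

$$
I(U;A)=\frac{j_\star}2\log\Big(1+\frac8\epsilon\Big),\qquad I(U;B)\ge\frac{\sum_{j\le j_\star}\rho_j^2}{2+\epsilon/4},\qquad\chi_U^2=e^{2I(U;B)}-1.
$$

Since $(4+\epsilon)/(2+\epsilon/4)>2$, Theorem 3 applies with a smaller $\epsilon$. Finally, $\sum_{j\le j_\star}\rho_j^2\ge j_\star\rho_{j_\star}^2$ gives $I(U;A)/I(U;B)^2=O(1/R)$.

### A.2 Bernoulli distribution

Here

$$
\mathcal L(x,y)=1+\rho\,\frac{(x-b)(y-b)}{b(1-b)}\in\Big[1-\rho,\ 1+\frac\rho b\Big],
$$

so $\mathcal P$ is regular and $\chi^2(\mathcal P\|\mathcal Q)=\rho^2$.

For any $U$, let $s=\mathrm{Var}(\mathbb E[A\mid U])\le b(1-b)$. Then $I(U;B)\le\chi_U^2=\rho^2s/(b(1-b))$. The refined Pinsker inequality [23] states that

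$$
d_{\mathsf{KL}}(\mathsf{Bern}(b')\|\mathsf{Bern}(b))\ge\frac{\log((1-b)/b)}{1-2b}\,(b'-b)^2,
$$

with coefficient $2$ at $b=1/2$. The coefficient is at least $\log(1/b)$, so $I(U;A)\ge s\log(1/b)$. It follows that

$$
\frac{I(U;A)}{I(U;B)^2}\ge\frac{b(1-b)\log(1/b)}{\rho^4}.
$$

By Lemma 1, $U=A$ attains this bound up to a constant factor, and Corollary 1 gives $\mathsf C_n^\to$. For the interactive bound, $h(1)=\rho^2(1-b)/b$ and $h(0)=\rho^2b/(1-b)$. Hence $\Gamma=O(\rho^4/b)$, and Theorem 2 applies.

### A.3 Finite alphabets

With fixed marginals on finite sets, $\|\mathcal L-1\|_\infty^2=O(\chi^2(\mathcal P\|\mathcal Q))$. Thus $\mathcal P$ is regular and $\Gamma=O(\chi^2(\mathcal P\|\mathcal Q)^2)$. By Lemma 1, $\chi^2(\mathcal P\|\mathcal Q)=\Theta(d_{\mathsf{KL}}(\mathcal P\|\mathcal Q))$. The claim follows from Theorem 2 and from Theorem 3 with $U=A$.
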